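# Minibatch SGD locally maximizes the margin of two-layer ReLU networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the late stage of training, gradient methods on homogeneous networks approach KKT points of the max-margin problem. For ReLU networks this condition is weak: even for generic data, it holds at points from which the margin can be increased at a linear rate. We determine which KKT points are selected by constant-step minibatch SGD on two-layer ReLU networks. For almost every dataset, every step-size and every initialization, the late-stage iterates almost surely converge in direction to a *strict local maximizer* of the margin of the network formed by the neurons that do not vanish. Conversely, every such maximizer is reached with positive probability from suitable initializations. The output layer may be frozen, or trained with generic per-neuron scalings. For leaky ReLU with a frozen output layer and small batches, no neuron has to be discarded. The statement is false at depth three. The only randomness we use is the sampling of the batches. The same argument proves convergence to local minimizers under weight decay and vanishing step-sizes, a property that fails for general semialgebraic objectives.

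## 1 Introduction

A large network can separate its training set in many ways, and the training algorithm decides which one is returned. For homogeneous networks and the logistic or exponential loss, this choice is often summarized by saying that gradient descent maximizes the margin. What has been proved is weaker.

Write $p_i(w)=y_i\Phi(x_i;w)$ for the signed outputs and $\mathsf m(w)=\min_i p_i(w)$ for the margin. Lyu and Li (2020) and Ji and Telgarsky (2020) showed that, once the loss is small, subgradient flow converges in direction to a *KKT point* of

$$\min\ \tfrac12\|w\|^2\quad\text{subject to}\quad p_i(w)\ge 1,\quad 1\le i\le n. \tag{P}$$

Schechtman and Schreuder (2025) obtained the same description of the limit directions for constant-step stochastic subgradient descent (SGD). Their result holds on the event $\mathcal E$ that the normalized margin eventually stays above a positive level.

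Whether the limit solves (P), even locally, is a separate question. Vardi, Shamir and Srebro (2022) studied it for two-layer ReLU networks. They showed that the answer can be negative when a neuron vanishes, and that it is positive when no pre-activation is zero at the limit. This leaves out the KKT points at which a nonzero neuron sits on a kink of the activation. Some of these are local optima. Others are nonsmooth saddles, from which the margin grows linearly. Both kinds persist when the data are perturbed. To our knowledge, no saddle-avoidance theorem separates them, and for general semialgebraic functions such saddles can attract stochastic subgradient iterates (Li, 2026).

**Main contributions.** We consider two-layer ReLU and leaky ReLU networks of any width, any constant step-size, and any batch size smaller than $n$.

1. For all inputs in general position, SGD avoids the KKT points at which a neuron is balanced on a repelling kink (Theorem 6). This holds from every initialization and without injected noise.
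2. For generic problems, we identify the late-stage limits exactly (Theorem 7). In a ReLU network they are the local maximizers of the margin of its subnetworks. In a leaky ReLU network with frozen output layer and small batches, they are the local maximizers of the margin itself.
3. For leaky ReLU with frozen output layer, the logistic loss and generic linearly separable data, the event $\mathcal E$ has probability one. SGD then converges to a local maximizer unconditionally (Corollary 8).
4. With weight decay and vanishing step-sizes, bounded SGD iterates converge to a local minimizer in the same sense (Theorem 15).

The proof looks at the iterates on the scale of a single step. There, SGD is a random walk that ascends a piecewise linear function. Suppose a neuron is balanced on the kink of a sample that it would help by becoming active. If that one sample is drawn too rarely for a while, the walk ascends a *minorant* of the function, and this minorant has no critical point. The walk therefore rises above the critical level, and with positive probability it never comes back. This gives the margin a positive drift near the saddle, which is incompatible with its convergence.

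**Organization of the paper.** Section 2 discusses earlier work and Section 3 introduces the random walks. The setting is fixed in Section 4 and the results are stated in Section 5. Section 6 proves the drift estimate. The remaining proofs and the case of weight decay are in the appendices.

## 2 Related works

**Homogeneous networks.** The KKT description has been extended to nearly homogeneous models (Cai et al., 2025). Optimality of the limit is known in special situations, such as infinite width under convergence assumptions (Chizat and Bach, 2020). For models with one ReLU neuron, see Xu et al. (2018). Local optimality is sometimes taken as a hypothesis, because it gives sharper conclusions than the KKT conditions (Kornowski, Yehudai and Shamir, 2023). The results closest to ours are those of Vardi, Shamir and Srebro (2022).

**Landscape of two-layer networks.** Yun, Sra and Jadbabaie (2019) test local optimality through the signs attached to the samples lying on a kink, under a general position assumption. Wang, Lacotte and Pilanci (2022) relate stationary points to convex programs. Our static criterion, Lemma 12, is in the spirit of these works. Our contribution concerns the dynamics.

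**Avoidance of saddles.** Smooth strict saddles are avoided thanks to noise (Pemantle, 1990) or random initialization (Lee et al., 2016). Cheridito, Jentzen and Rossmannek (2022) adapt the second approach to a population loss of shallow ReLU networks. In the nonsmooth case, generic convergence to local minimizers is known for weakly convex functions (Bianchi, Hachem and Schechtman, 2024) and for subdifferentially regular ones (Davis, Drusvyatskiy and Jiang, 2026). Both results need noise that excites the unstable directions. Li (2026) showed that regularity cannot be dropped in general. ReLU losses are not regular, and minibatch noise has rank less than $n$.

**Techniques.** Rescaling the iterates by the step-size is also the starting point of Li's counterexample. Deducing transience of a walk from its fluid limits is a method from queueing theory (Dai, 1995; Meyn, 1995). The smoothed margin is that of Lyu and Li (2020).

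## 3 Preliminaries

Fix $\nu\in[0,1)$ and let $\sigma(t)=\max(t,\nu t)$. Thus $\partial\sigma(0)=[\nu,1]$. We use the convention $\sigma'(0)=\nu$. The letters $c$ and $C$ denote positive constants whose values may vary.

**Semialgebraic maps.** Let $\Theta$ be a semialgebraic map from a subset of $\mathbb R^D$ to $\mathbb R^D$. Then almost every fiber of $\Theta$ is finite, and $\Theta$ sends semialgebraic null sets to null sets. More generally, semialgebraic maps do not increase dimension. These facts hold in every o-minimal structure, including the one generated by the exponential function (van den Dries, 1998).

**Piecewise linear functions.** On a Euclidean space, consider finite sums

$$\phi(Z)=\langle b,Z\rangle+\sum_r c_r\,\sigma(\langle e_r,Z\rangle),\qquad G(\theta)=b+\sum_r c_r\theta_r e_r. \tag{1}$$

The numbers $\theta_r\in[\nu,1]$ are called *gates*. A point $Z$ is *critical* if $G(\theta)=0$ for some gates $\theta_r\in\partial\sigma(\langle e_r,Z\rangle)$. We write $\operatorname{Crit}\phi$ for the set of such points. On this set, $\phi(Z)=\langle G(\theta),Z\rangle=0$.

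**Walks.** A *$\phi$-walk* is an adapted process $(Z_t)$, with increments bounded by a constant, such that

$$\mathbb E[Z_{t+1}-Z_t\mid\mathcal F_t]=s_t\,G(\theta_t).$$

Here the speeds $s_t\in[1,2]$ and the gates $\theta_t$ are adapted, and

$$\theta_{t,r}=\sigma'(\langle e_r,Z_t\rangle)\quad\text{whenever }|\langle e_r,Z_t\rangle|>1. \tag{2}$$

The next two lemmas are proved in Appendix A. Their constants depend on $\phi$ and on the bound on the increments. They do not depend on the starting point, the speeds or the gates.

**Lemma 1.** *There is a sequence $\epsilon_N\to0$ such that every $\phi$-walk satisfies*

$$\mathbb E[\phi(Z_N)-\phi(Z_0)\mid\mathcal F_0]\ \ge\ \frac1{2N}\big\|\mathbb E[Z_N-Z_0\mid\mathcal F_0]\big\|^2-\epsilon_NN.$$

**Lemma 2.** *Let $(Z_t)$ be a $\phi$-walk. Suppose that for every $R>0$ there are $M\in\mathbb N$ and $q>0$ such that, for all $t$,*

$$\mathbb P\big(\phi(Z_{t+M})\ge R\mid\mathcal F_t\big)\ge q\quad\text{on the event }\{\operatorname{dist}(Z_t,\operatorname{Crit}\phi)\le R\}. \tag{3}$$

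*Then $\mathbb E[\phi(Z_N)-\phi(Z_0)]\ge cN-C$ for all $N$, where the constants may also depend on the map $R\mapsto(M,q)$.*

Condition (3) is void when $\phi$ has no critical point.

## 4 Problem setting

The data are $(x_i,y_i)\in\mathbb R^d\times\{-1,1\}$ for $1\le i\le n$. The network is

$$\Phi(x;w)=\sum_{j=1}^h\alpha_j\,a_j\,\sigma(\langle v_j,x\rangle),$$

where the *gains* $\alpha_j$ are fixed numbers.

**Assumption 1.** The loss is $l(q)=e^{-q}$ or $l(q)=\log(1+e^{-q})$. The batch size satisfies $1\le n_b<n$. One of the following holds.

- **(F)** *Frozen output layer:* $a_j\equiv1$, $\alpha_j\ne0$ and $w=(v_j)_j$. We set $L=1$.
- **(T)** *Trained output layer:* $\alpha_j>0$ and $w=(a_j,v_j)_j$. We set $L=2$.

**Assumption 2.** Every family of at most $d$ of the inputs is linearly independent.

Each $p_i$ is positively $L$-homogeneous. Gates $\theta=(\theta_{ij})$ are *admissible* at $w$ if $\theta_{ij}\in\partial\sigma(\langle v_j,x_i\rangle)$ for all $i,j$. Let $g_i(w,\theta)$ be the vector whose $v_j$-block is $y_i\alpha_ja_j\theta_{ij}x_i$ and, in case (T), whose $a_j$-entry is $y_i\alpha_j\sigma(\langle v_j,x_i\rangle)$. As $\theta$ ranges over the admissible gates, these vectors form the Clarke subgradient $\partial p_i(w)$. They satisfy Euler's identity $\langle g_i(w,\theta),w\rangle=Lp_i(w)$.

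Backpropagation returns the vector $\mathsf a_i(w)$ given by $\theta_{ij}=\sigma'(\langle v_j,x_i\rangle)$. For a step-size $\gamma>0$, the algorithm is

$$w_{k+1}=w_k-\frac{\gamma}{n_b}\sum_{i\in B_k}l'(p_i(w_k))\,\mathsf a_i(w_k). \tag{SGD}$$

The batches $B_k$ are independent uniform subsets of size $n_b$, and $\mathcal F_k$ is generated by $B_0,\dots,B_{k-1}$. Let $\mathbb S$ be the unit sphere of the parameter space, and set

$$u_k=w_k/\|w_k\|,\qquad\mathcal E=\{\liminf_k\mathsf m(u_k)>0\}.$$

If $w_k=0$, we set $u_k=0$.

A *KKT triple* $(w,\lambda,\theta)$ consists of a feasible point $w$ of (P), multipliers $\lambda_i\ge0$ with $\lambda_i(p_i(w)-1)=0$, and admissible gates such that

$$w=\sum_i\lambda_i\,g_i(w,\theta). \tag{4}$$

We call $w/\|w\|$ a *KKT direction*. In case (T), equation (4) implies $|a_j|=\|v_j\|$. We use the following known result.

**Theorem 3** (Schechtman and Schreuder, 2025). *Almost surely on $\mathcal E$, we have $\|w_k\|\to\infty$, the sequence $\mathsf m(u_k)$ converges, and every limit point of $(u_k)$ is a KKT direction. Moreover, every local maximizer of $\mathsf m$ on $\mathbb S$ with positive margin is a KKT direction.*

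Neuron $j$ *survives* at $w$ if $v_j\ne0$, and *vanishes* otherwise. For a set $S$ of neurons, let $\mathbb W_S$ be the subspace on which all weights of the other neurons are zero. It is the parameter space of a *subnetwork*. To a KKT triple we attach the functions

$$\psi_j(v)=\alpha_ja_j\sum_i\lambda_iy_i\,\sigma(\langle v,x_i\rangle),\qquad v\in\mathbb R^d,$$

which are of the form (1).

**Definition 4.** A *tie* of a KKT triple is a pair $(i,j)$ with $\lambda_i>0$, $v_j\neq0$ and $\langle v_j,x_i\rangle=0$. It is *repelling* if $y_i\alpha_ja_j>0$. It is *two-sided* if $\nu<\theta_{ij}<1$, and *one-sided* otherwise. The triple is *unstable* if one of the following holds, and *stable* otherwise.

- **(U1)** It has a two-sided repelling tie.
- **(U2)** We are in case (F) with $\nu>0$ and $n_b\le\max(1,\nu^2n)$. For some vanishing neuron $j$, the function $\psi_j$ takes a positive value, and $0$ is its only critical point in $\operatorname{span}\{x_i:\lambda_i>0\}$.

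**On unstable triples.** Take case (F) with $\nu=0$, three neurons of gain one, and two unit inputs with label $1$ and $\langle x_1,x_2\rangle=-\varrho\in(-1,0)$. With $\lambda_1=1/(2-\varrho^2)$ and $\lambda_2=1$, the point

$$w=\big(\lambda_1x_1,\ x_2,\ \lambda_1(x_1+\varrho x_2)\big)$$

satisfies the KKT conditions. The tie $(2,3)$ is repelling, and its gate is $\lambda_1\varrho\in(0,1)$. A small move in the direction $(\varrho x_1,-x_2,x_2)$ preserves both outputs and decreases the norm at a linear rate. No neuron vanishes here, and the configuration persists under perturbations of the data.

**On the gains.** In case (T), the gains amount to per-neuron learning rates, and the usual network has $\alpha_j=1$. Theorem 6 allows all gains. In case (T), Theorem 7 needs generic gains, which can be arbitrarily close to one. Proposition 9 treats equal gains.

**On Assumption 2.** It holds for almost every dataset, also after a constant coordinate is appended to the inputs. Theorem 6 therefore covers hidden biases.

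## 5 Main result

Set $\beta_k=\|w_k\|^L$ and

$$\mu_k=-\frac1{\beta_k}\log\sum_ie^{-p_i(w_k)},\qquad\delta_k=\frac\gamma n\|w_k\|^{L-2}\sum_ie^{-p_i(w_k)}.$$

The first quantity is a smoothed margin, with $|\mu_k-\mathsf m(u_k)|\le(\log n)/\beta_k$. The second is the effective step-size of $(u_k)$. Our key estimate says that $\mu_k$ has a positive drift near unstable KKT directions, just as it does near directions that are not critical.

**Proposition 5.** *Let Assumptions 1–2 hold. Let $u^*\in\mathbb S$ satisfy $\mathsf m(u^*)>0$, and suppose that it is not the direction of a stable KKT triple. There are constants $\varepsilon_0,\bar\beta,\bar N,C>0$ with the following property. Whenever $\|u_k-u^*\|\le\varepsilon_0$ and $\beta_k\ge\bar\beta$, there is an $\mathcal F_k$-measurable integer $N\le\bar N$ such that*

$$\mathbb E[\mu_{k+N}-\mu_k\mid\mathcal F_k]\ge\delta_k.$$

*During these $N$ steps, $\beta$ increases, and $u$, $\mu$ and $\log\beta$ vary by at most $C\delta_k$.*

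We call these $N$ steps a *window*. The proposition is proved in Section 6, and its three consequences below are proved in Appendix C.

**Theorem 6.** *Let Assumptions 1–2 hold. For every $\gamma>0$ and every $w_0$, almost surely on $\mathcal E$, each limit point of $(u_k)$ is the direction of a stable KKT triple.*

For generic problems all ties are two-sided, so a stable triple has no repelling tie. This leads to our main theorem.

**Theorem 7.** *Let Assumption 1 hold and fix the labels. In case (F), fix any gains and take $(x_i)_i$ outside a Lebesgue null set. In case (T), take $((x_i)_i,\alpha)$ outside a Lebesgue null set. Then the following holds for every $\gamma>0$.*

1. *For every $w_0$, almost surely on $\mathcal E$, the sequence $(u_k)$ converges. Its limit is a strict local maximizer of $\mathsf m$ on $\mathbb S\cap\mathbb W_S$, where $S$ is the set of neurons that survive at the limit.*
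2. *In case (F) with $\nu>0$ and $n_b\le\max(1,\nu^2n)$, the limit is a strict local maximizer of $\mathsf m$ on the whole sphere $\mathbb S$.*
3. *Conversely, let $u^*$ be a local maximizer of $\mathsf m$ on $\mathbb S$ with $\mathsf m(u^*)>0$, and let $\epsilon>0$. Then $\mathbb P(u_k\to u^*)\ge1-\epsilon$ for all $w_0$ in a nonempty open set. In case (T), and in case (F) with $\nu=0$, the same holds inside each subspace $\mathbb W_S$.*

For ReLU networks, a direction with positive margin is thus a possible limit of SGD, in the sense of positive probability from some initialization, *if and only if* it locally maximizes the margin of a subnetwork. No stronger conclusion can hold for all initializations. The example of Vardi, Shamir and Srebro (2022) shows that vanishing neurons obstruct local optimality. Theorem 7 shows that, generically, they are the only obstruction.

In the model of Brutzkus et al. (2018), here with the logistic loss, no late-stage hypothesis is needed.

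**Corollary 8.** *Consider case (F) with $\nu>0$ and the logistic loss. For almost every linearly separable dataset, every $\gamma>0$, every $n_b<n$ and every $w_0$, the sequence $(u_k)$ converges almost surely to a strict local maximizer of $\mathsf m$ on $\mathbb S$ with positive margin.*

With a trained output layer and equal gains, we obtain the following statement, proved in Appendix B.

**Proposition 9.** *Consider case (T) with all $\alpha_j=1$. For almost every dataset, every $\gamma>0$ and every $w_0$, the following holds almost surely on $\mathcal E$. Let $u^*$ be a limit point of $(u_k)$ with surviving set $S$. If the distinct vectors among $v_j/\|v_j\|$, $j\in S$, are linearly independent, then $u^*$ is a local maximizer of $\mathsf m$ on $\mathbb S\cap\mathbb W_S$.*

Without this independence, Theorem 6 still applies, but we have not excluded one-sided repelling ties. Full-batch gradient descent is not covered by our argument either. The restriction to two layers, in contrast, is necessary, as we prove in Appendix D.

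**Proposition 10.** *There are a three-layer ReLU network and a nonempty open set of datasets with the following property. For every step-size and batch size, and all initializations in a nonempty open set, $(u_k)$ converges almost surely to a direction with positive margin at which no neuron vanishes. This direction is not a local maximizer of the margin.*

## 6 Proof of Proposition 5

Let $\xi_{k,i}=\frac n{n_b}\mathbf 1\{i\in B_k\}$, so that $\mathbb E\,\xi_{k,i}=1$. We first study a walk attached to one neuron, then a walk attached to the whole network, and finally compare the latter with SGD.

**One neuron.** Let $K\subset\{1,\dots,n\}$ and $H=\operatorname{span}\{x_i:i\in K\}$. Given $c_i\ne0$ for $i\in K$ and $b_i\in H$ for $i\notin K$, consider on $H$

$$\begin{aligned}\phi(Z)&=\sum_{i\notin K}\langle b_i,Z\rangle+\sum_{i\in K}c_i\,\sigma(\langle x_i,Z\rangle),\\ Z_{t+1}&=Z_t+\sum_{i\notin K}\xi_{t,i}\,b_i+\sum_{i\in K}\xi_{t,i}\,c_i\theta_{t,i}\,x_i.\end{aligned} \tag{5}$$

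The point $Z_0$ is deterministic. The gates $\theta_t$ are arbitrary functions of $B_0,\dots,B_{t-1}$ that satisfy (2). This is a $\phi$-walk with unit speeds.

**Lemma 11.** *Condition (3) holds, uniformly in $Z_0$ and in the gates, in each of the following cases.*

*(a) The vectors $(x_i)_{i\in K}$ are linearly independent. Moreover, $G(\theta^*)=0$ for some gates $\theta^*$, and some index $i_0\in K$ has $c_{i_0}>0$ and $\nu<\theta^*_{i_0}<1$.*

*(b) We have $\nu>0$ and $n_b\le\max(1,\nu^2n)$. Moreover, all $b_i$ are zero, $\operatorname{Crit}\phi=\{0\}$, and $\phi$ takes a positive value.*

*Proof.* Conditionally on $\mathcal F_t$, the shifted process is again of the form (5). We may therefore take $t=0$ and $\operatorname{dist}(Z_0,\operatorname{Crit}\phi)\le R$.

Each sequence of $M$ batches has probability $\binom n{n_b}^{-M}$. It is thus enough to find one sequence with $\phi(Z_M)\ge R$, where $M$ depends only on $R$. We do so by showing that $\mathbb E\,\phi(Z_M)\ge R$ when the batches are drawn from other laws, chosen as functions of the past. Note that every $f\in[0,n/n_b]^n$ with $\sum_if_i=n$ is the mean of $\xi_t$ under some law. Indeed, the extreme points of this polytope are exactly the possible values of $\xi_t$.

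(a) Take $f_i=s_t$ for $i\ne i_0$ and $f_{i_0}=s_t\nu/\theta_{t,i_0}$, with the convention $0/0=0$. The normalization $\sum_if_i=n$ gives $1\le s_t\le n/(n-1)\le\min(2,n/n_b)$, so this choice is allowed.

Let $\tilde\phi$ be obtained from $\phi$ by replacing $\sigma(\langle x_{i_0},Z\rangle)$ with $\nu\langle x_{i_0},Z\rangle$. Since $c_{i_0}>0$, we have $\tilde\phi\le\phi$. Under the new laws, $(Z_t)$ is a $\tilde\phi$-walk. Because $G(\theta^*)=0$, its mean increment is

$$s_t\Big(c_{i_0}(\nu-\theta^*_{i_0})\,x_{i_0}+\sum_{i\in K\setminus\{i_0\}}c_i(\theta_{t,i}-\theta_i^*)\,x_i\Big).$$

In the basis $(x_i)_{i\in K}$, the $i_0$-th coordinate of this vector is at most $c_{i_0}(\nu-\theta^*_{i_0})<0$. Hence $\|\mathbb E[Z_M-Z_0]\|\ge cM$, and Lemma 1 gives $\mathbb E\,\tilde\phi(Z_M)\ge\tilde\phi(Z_0)+cM$ for large $M$.

By independence, $\theta^*$ is the only zero of $G$. Every critical point of $\phi$ therefore satisfies $\langle x_{i_0},Z\rangle=0$, so that $\tilde\phi=\phi=0$ on $\operatorname{Crit}\phi$. It follows that $\tilde\phi(Z_0)\ge-CR$. Thus $\mathbb E\,\phi(Z_M)\ge cM-CR\ge R$ for large $M$.

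(b) Let $Z^\circ$ maximize $\phi-\frac12\|\cdot\|^2$. Then $\phi(Z^\circ)>0$, and Fermat's rule gives $Z^\circ=G(\vartheta)$ for some gates $\vartheta$. Take $f_i=s_t\vartheta_i/\theta_{t,i}$ for $i\in K$ and $f_i=s_t$ otherwise. The normalization gives $s_t\in[\nu,1/\nu]$ and $f_i\le\min(n,\nu^{-2})\le n/n_b$.

The mean increment is now $s_tZ^\circ$, and the martingale part of $Z_M$ has expected norm $O(\sqrt M)$. Since $\phi$ is Lipschitz and positively homogeneous,

$$\mathbb E\,\phi(Z_M)\ge\nu M\phi(Z^\circ)-C(R+\sqrt M)\ge R$$

for large $M$. ∎

**The whole network.** Let $m^*=\mathsf m(u^*)$, and write $a_j^*,v_j^*$ for the weights at $u^*$. Let $\Delta$ be the set of probability vectors supported on $\{i:p_i(u^*)=m^*\}$. Fix $\pi\in\Delta$ and define

$$\phi(Z)=\sum_i\pi_i\,p_i'(u^*;Z)-Lm^*\langle u^*,Z\rangle,$$

where $p_i'(u^*;\cdot)$ is the directional derivative. This function has the form (1). Its nonlinear terms are indexed by the pairs $(i,j)$ such that

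$$\langle v_j^*,x_i\rangle=0\qquad\text{and}\qquad c_{ij}:=\pi_iy_i\alpha_ja_j^*\ne0.$$

The corresponding vector $e_{ij}$ is $x_i$ placed in the $v_j$-block. Consider the $\phi$-walks

$$Z_{t+1}=Z_t+\sum_i\xi_{t,i}\,\pi_i\big(g_i(u^*,\theta_t)-Lm^*u^*\big), \tag{6}$$

whose gates are admissible at $u^*$, are functions of the past batches, and satisfy (2).

*Claim. There is $N=N(\pi)$ such that all these walks satisfy $\mathbb E[\phi(Z_N)-\phi(Z_0)]\ge2$.*

If $\phi$ has no critical point, this follows from Lemma 2. Otherwise $\sum_i\pi_ig_i(u^*,\theta^*)=Lm^*u^*$ for some admissible $\theta^*$. Put $w^*=u^*/(m^*)^{1/L}$ and $\lambda=\pi\|w^*\|^2/L$. By homogeneity, $(w^*,\lambda,\theta^*)$ is a KKT triple. By hypothesis it is unstable, because of some neuron $j$.

Let $K$ be the set of $i$ such that $(i,j)$ indexes a nonlinear term, and let $H=\operatorname{span}\{e_{ij}:i\in K\}$. The vector $u^*$ and the vectors $e_{ij'}$ with $j'\ne j$ are orthogonal to $H$. Hence

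$$\phi(Z)=\phi(P_HZ)+\phi(P_{H^\perp}Z),$$

and the two projections of (6) are walks for the two restrictions of $\phi$.

The projection on $H$ has the form (5). Indeed, a sample $i\in K$ contributes $\xi_{t,i}c_{ij}\theta_{t,ij}e_{ij}$. For $i\notin K$, either $\pi_i=0$ or the gate $\theta_{t,ij}$ is constant.

Under (U1), the inputs $(x_i)_{i\in K}$ lie in the hyperplane orthogonal to $v_j^*\ne0$. They are independent by Assumption 2, and Lemma 11(a) applies. Under (U2), $K$ is the support of $\pi$ and $\phi|_H$ is a positive multiple of $\psi_j$, so Lemma 11(b) applies.

By Lemma 2, the expected gain on $H$ is at least $cN-C$. By Lemma 1, the expected gain on $H^\perp$ is at least $-\epsilon_NN$. The claim follows.

**Comparison with SGD.** Let $\pi_{k,i}=e^{-p_i(w_k)}/\sum_{i'}e^{-p_{i'}(w_k)}$ and $\chi(q)=-e^ql'(q)$. Then $0<\chi\le1$, $\chi(q)\to1$ as $q\to\infty$, and

$$\frac{w_{k+1}}{\|w_k\|}=u_k+\delta_k\sum_i\xi_{k,i}\,\pi_{k,i}\,\chi(p_i(w_k))\,\mathsf a_i(u_k). \tag{7}$$

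Keep $\pi$ and $N=N(\pi)$ fixed, and condition on $\mathcal F_k$. Below, $o(1)$ denotes a quantity that tends to zero with

$$\varepsilon=\|u_k-u^*\|+\|\pi_k-\pi\|+1/\beta_k,$$

uniformly over the next $N$ batches.

For small $\varepsilon$ we have $\delta_k\le\gamma e^{-\beta_km^*/2}$, so $\beta_k\delta_k=o(1)$. By (7), during $N$ steps, $u$ and $\log\beta$ vary by $O(\delta_k)$, and each $p_i(w)$ varies by $O(\beta_k\delta_k)$. Thus $\pi_{k+t}=\pi+o(1)$ and $\delta_{k+t}=\delta_k(1+o(1))$ for $t\le N$. The norm increases by Euler's identity, since all outputs are positive.

Let $\theta_t$ be the gates used by SGD at time $k+t$. They are admissible at $u^*$. Normalizing (7) gives

$$u_{k+t+1}-u_{k+t}=\delta_k\Big(\sum_i\xi_{k+t,i}\,\pi_i\big(g_i(u^*,\theta_t)-Lm^*u^*\big)+o(1)\Big).$$

Run (6) from $Z_0=(u_k-u^*)/\delta_k$, with the batches and gates of SGD. Then

$$Z_t=(u_{k+t}-u^*)/\delta_k+o(1),\qquad t\le N.$$

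For each nonlinear term, $\langle e_{ij},u_{k+t}-u^*\rangle$ is the pre-activation of neuron $j$ on $x_i$ at $u_{k+t}$. Hence (2) holds when $\varepsilon$ is small. After time $N$, continue the walk with any admissible gates satisfying (2). The claim applies to this walk.

For $u$ near $u^*$, the remainder $p_i(u)-p_i(u^*)-p_i'(u^*;u-u^*)$ equals

$$\sum_jy_i\alpha_j(a_j-a_j^*)\big(\sigma(\langle v_j,x_i\rangle)-\sigma(\langle v_j^*,x_i\rangle)\big).$$

Its Lipschitz constant on a ball around $u^*$ tends to zero with the radius. Also, $\langle u^*,Z_N-Z_0\rangle=0$ by Euler's identity. Therefore

$$\sum_i\pi_{k,i}\big(p_i(u_{k+N})-p_i(u_k)\big)=\delta_k\big(\phi(Z_N)-\phi(Z_0)+o(1)\big).$$

Now $\mu_k$ is the value of the function $(q,\beta)\mapsto-\beta^{-1}\log\sum_ie^{-\beta q_i}$ at $q_i=p_i(u_k)$ and $\beta=\beta_k$. The derivative of this function in $\beta$ lies in $[0,\beta^{-2}\log n]$. Its gradient in $q$ at that point is $\pi_k$, and its Hessian in $q$ is $O(\beta)$. So $\mu$ varies by $O(\delta_k)$ during the window, and

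$$\mu_{k+N}-\mu_k\ge\delta_k\big(\phi(Z_N)-\phi(Z_0)+o(1)\big).$$

By the claim, the conditional expectation of the left side is at least $\delta_k$ when $\varepsilon\le\varepsilon(\pi)$, for some $\varepsilon(\pi)>0$.

Finally, cover the compact set $\Delta$ by finitely many balls with centers $\pi$ and radii $\varepsilon(\pi)/2$. We have $\operatorname{dist}(\pi_k,\Delta)\to0$ as $u_k\to u^*$ and $\beta_k\to\infty$. For small $\varepsilon_0$ and large $\bar\beta$, one of these centers therefore satisfies $\varepsilon\le\varepsilon(\pi)$. Take $N=N(\pi)$ for the first such center. ∎

## References

- P. Bianchi, W. Hachem, S. Schechtman. Stochastic subgradient descent escapes active strict saddles on weakly convex functions. *Math. Oper. Res.*, 2024.
- J. Bolte, E. Pauwels. Conservative set valued fields, automatic differentiation, stochastic gradient methods and deep learning. *Math. Program.*, 2021.
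- A. Brutzkus, A. Globerson, E. Malach, S. Shalev-Shwartz. SGD learns over-parameterized networks that provably generalize on linearly separable data. *ICLR*, 2018.
- Y. Cai, K. Zhou, J. Wu, S. Mei, M. Lindsey, P. Bartlett. Implicit bias of gradient descent for non-homogeneous deep networks. *ICML*, 2025.
- P. Cheridito, A. Jentzen, F. Rossmannek. Gradient descent provably escapes saddle points in the training of shallow ReLU networks. arXiv:2208.02083, 2022.
- L. Chizat, F. Bach. Implicit bias of gradient descent for wide two-layer neural networks trained with the logistic loss. *COLT*, 2020.
- J. G. Dai. On positive Harris recurrence of multiclass queueing networks: a unified approach via fluid limit models. *Ann. Appl. Probab.*, 1995.
- D. Davis, D. Drusvyatskiy, L. Jiang. Active manifolds, stratifications, and convergence to local minima in nonsmooth optimization. 2026. Preprint arXiv:2108.11832.
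- D. Davis, D. Drusvyatskiy, S. Kakade, J. Lee. Stochastic subgradient method converges on tame functions. *Found. Comput. Math.*, 2020.
- L. van den Dries. *Tame Topology and O-minimal Structures*. Cambridge University Press, 1998.
- A. J. Hoffman. On approximate solutions of systems of linear inequalities. *J. Res. Nat. Bur. Standards*, 1952.
- Z. Ji, M. Telgarsky. Directional convergence and alignment in deep learning. *NeurIPS*, 2020.
- G. Kornowski, G. Yehudai, O. Shamir. From tempered to benign overfitting in ReLU neural networks. *NeurIPS*, 2023.
- J. Lee, M. Simchowitz, M. Jordan, B. Recht. Gradient descent only converges to minimizers. *COLT*, 2016.
- J. Li. Nonminimizing attraction of stochastic subgradient methods on semialgebraic functions. arXiv:2610.11298, 2026.
- K. Lyu, J. Li. Gradient descent maximizes the margin of homogeneous neural networks. *ICLR*, 2020.
- S. Meyn. Transience of multiclass queueing networks via fluid limit models. *Ann. Appl. Probab.*, 1995.
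- R. Pemantle. Nonconvergence to unstable points in urn models and stochastic approximations. *Ann. Probab.*, 1990.
- S. Schechtman, N. Schreuder. The late-stage training dynamics of (stochastic) subgradient descent on homogeneous neural networks. *COLT*, 2025.
- G. Vardi, O. Shamir, N. Srebro. On margin maximization in linear and ReLU networks. *NeurIPS*, 2022.
- Y. Wang, J. Lacotte, M. Pilanci. The hidden convex optimization landscape of regularized two-layer ReLU networks. *ICLR*, 2022.
- T. Xu, Y. Zhou, K. Ji, Y. Liang. When will gradient methods converge to max-margin classifier under ReLU models? arXiv:1806.04339, 2018.
- C. Yun, S. Sra, A. Jadbabaie. Efficiently testing local optimality and escaping saddles for ReLU networks. *ICLR*, 2019.

## A Walks on piecewise linear functions

**Proof of Lemma 1.** Let

$$E_N=\max_{t\le N}\Big\|Z_t-Z_0-\sum_{t'<t}s_{t'}G(\theta_{t'})\Big\|,\qquad D_N=\phi(Z_N)-\phi(Z_0)-\frac{\|Z_N-Z_0\|^2}{2N}.$$

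Doob's inequality gives $\mathbb P(E_N>N^{3/4}\mid\mathcal F_0)=O(N^{-1/2})$, and $|D_N|\le CN$ always. By Jensen's inequality, it suffices to prove that $\liminf D_N/N\ge0$ along every sequence of deterministic paths that satisfy (2), the increment bound, and $E_N\le N^{3/4}$.

Give step $t$ the duration $s_t/N$. Interpolate $(Z_t-Z_0)/N$ linearly and the gates piecewise constantly. Every subsequence has a further subsequence along which:

- the total duration tends to some $T\in[1,2]$;
- the paths converge uniformly to a Lipschitz curve $Y$;
- the gates converge weakly to a function $\theta(\cdot)$;
- each $\langle e_r,Z_0\rangle/N$ tends to some $z_r\in[-\infty,\infty]$.

Since $G$ is affine and $E_N=o(N)$, we have $\dot Y=G(\theta)$ almost everywhere. On the set where $z_r+\langle e_r,Y\rangle\ne0$, rule (2) gives $\theta_r=\sigma'(z_r+\langle e_r,Y\rangle)$ almost everywhere. On its complement, $\langle e_r,\dot Y\rangle=0$ almost everywhere. Hence, whether $z_r$ is finite or not,

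$$\frac{\sigma(\langle e_r,Z_N\rangle)-\sigma(\langle e_r,Z_0\rangle)}N\longrightarrow\int_0^T\theta_r\langle e_r,\dot Y\rangle.$$

Summing the terms of $\phi$ gives $D_N/N\to\int_0^T\|\dot Y\|^2-\frac12\|Y(T)\|^2$. This is nonnegative by the Cauchy–Schwarz inequality, since $T\le2$. ∎

**Proof of Lemma 2.** *Drift away from the critical set.* Fix an integer $N_0$ and a time $t$, and let $C_0$ bound the increments. Put

$$A=\{r:|\langle e_r,Z_t\rangle|\le1+C_0N_0\|e_r\|\}.$$

During the next $N_0$ steps, the gates outside $A$ are constant. So $G(\theta)$ stays in the polytope $Q$ obtained by letting the gates in $A$ range over $[\nu,1]$. These polytopes belong to a finite family that does not depend on $N_0$. Those that miss the origin are at distance at least some $\zeta>0$ from it.

If $0\in Q$, then $\operatorname{Crit}\phi$ contains the polyhedral cone

$$\{Z:\ \langle e_r,Z\rangle=0\text{ for }r\in A,\quad\operatorname{sign}(\langle e_r,Z_t\rangle)\langle e_r,Z\rangle\ge0\text{ for }r\notin A\}.$$

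The distance to a nonempty polyhedron is at most a constant times the largest violation of its constraints (Hoffman, 1952). Hence $Z_t$ lies in $\mathcal N=\{\operatorname{dist}(\cdot,\operatorname{Crit}\phi)\le R_0\}$, for some $R_0$ depending on $N_0$.

If $Z_t\notin\mathcal N$, the mean displacement over $N_0$ steps therefore has norm at least $\zeta N_0$. Choose $N_0$ with $N_0(\zeta^2/2-\epsilon_{N_0})\ge1$. Lemma 1 gives

$$\mathbb E[\phi(Z_{t+N_0})-\phi(Z_t)\mid\mathcal F_t]\ge1\quad\text{on }\{Z_t\notin\mathcal N\}. \tag{8}$$

*Transience.* Observe the walk at multiples of $N_0$. Since $\phi$ is Lipschitz and vanishes on $\operatorname{Crit}\phi$, it is bounded on $\mathcal N$ by some $C_1$. Its increments are bounded, so (8) implies that $e^{-\varsigma\phi}$ is a supermartingale until the walk visits $\mathcal N$, for some small $\varsigma>0$. From a point where $\phi\ge C_1+\varsigma^{-1}\log2$, the observed walk thus avoids $\mathcal N$ forever with probability at least $1/2$.

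Apply (3) with $R\ge R_0$ so large that, once $\phi\ge R$, this threshold is still exceeded at the next observation time. After each visit to $\mathcal N$, with conditional probability at least $q/2$, no visit occurs more than $M+N_0$ steps later. The expected number of visits is therefore at most $2(M+N_0+1)/q$. Each visit costs a bounded amount, and summing (8) gives the result. ∎

## B KKT points of two-layer networks

For a KKT triple $(w^*,\lambda,\theta)$, let $\Lambda(w)=\frac12\|w\|^2-\sum_i\lambda_ip_i(w)$.

**Lemma 12.** *Suppose that the triple has no repelling tie, and let $S$ be its surviving set. Then $w^*$ is a local minimizer of $\Lambda$ on $\mathbb W_S$, and its direction is a local maximizer of $\mathsf m$ on $\mathbb S\cap\mathbb W_S$. In case (F), if also $\psi_j\le0$ for every vanishing neuron, both statements hold on the whole space.*

*Proof.* Let $j\in S$. Near $v_j^*$, the terms of $\psi_j$ that do not come from ties are linear. The terms that come from ties have negative coefficients, and $\sigma(t)\ge\theta_{ij}t$ for all $t$. By (4), we obtain $\psi_j(v)\le\langle v_j^*,v\rangle$ near $v_j^*$, with equality at $v_j^*$.

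The function $\Lambda$ is a sum over neurons. Near $w^*$, the term of neuron $j$ satisfies

$$\begin{aligned}\text{(F)}\quad&\tfrac12\|v\|^2-\psi_j(v)\ \ge\ \tfrac12\|v-v_j^*\|^2-\tfrac12\|v_j^*\|^2,\\ \text{(T)}\quad&\tfrac12(a^2+\|v\|^2)-\frac a{a_j^*}\,\psi_j(v)\ \ge\ \tfrac12(|a|-\|v\|)^2.\end{aligned}$$

The second line uses $a/a_j^*>0$ and $|a_j^*|=\|v_j^*\|$. In both lines, equality holds at $w^*$, where the right side is minimal. In case (F), the term of a vanishing neuron with $\psi_j\le0$ is minimal at zero. This proves the statements on $\Lambda$.

For feasible $w$ near $w^*$ in the relevant space, we deduce

$$\tfrac12\|w\|^2\ge\Lambda(w)+\sum_i\lambda_i\ge\Lambda(w^*)+\sum_i\lambda_i=\tfrac12\|w^*\|^2.$$

Apply this to $w=u/\mathsf m(u)^{1/L}$, with $u\in\mathbb S$ near the direction of $w^*$. ∎

**Lemma 13.** *For almost every $(x_i)_i$ in case (F), and almost every $((x_i)_i,\alpha)$ in case (T), the following holds.*

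1. *There are finitely many KKT directions.*
2. *Every tie of every KKT triple is two-sided.*
3. *In case (F) with $\nu>0$, no function $\psi_j$ of a KKT triple has a nonzero critical point in $\operatorname{span}\{x_i:\lambda_i>0\}$.*

*Proof.* The *type* of a triple consists of:

- the set $J=\{i:\lambda_i>0\}$ and the surviving set $S$;
- the sets $F_j=\{i\in J:\nu<\theta_{ij}<1\}$, for $j\in S$;
- the values $\theta_{ij}\in\{\nu,1\}$, for $j\in S$ and $i\in J\setminus F_j$.

There are finitely many types, and we fix one. The idea is to recover the data from the vectors $X_i=\lambda_iy_ix_i$, $i\in J$.

For $F\subset J$, let $P_F$ be the orthogonal projection onto $\{X_i:i\in F\}^\perp$. Define the semialgebraic functions

$$V_j(X)=P_{F_j}\sum_{i\in J\setminus F_j}\theta_{ij}X_i,\qquad j\in S.$$

Since $v_j$ is orthogonal to $X_i$ for $i\in F_j$, equation (4) gives

$$v_j=\alpha_ja_jV_j(X),\qquad\lambda_i\,p_i(w)=\sum_{j\in S:\ i\notin F_j}\alpha_j^2a_j^2\,\theta_{ij}\langle V_j(X),X_i\rangle. \tag{9}$$

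For $i\in J$ we have $p_i(w)=1$, so the second identity computes $\lambda_i$, and hence $x_i=y_iX_i/\lambda_i$.

In case (F), $X$ therefore determines $w$ and $(x_i)_{i\in J}$. In case (T), the identity $|a_j|=\|v_j\|$ gives $\alpha_j=1/\|V_j(X)\|$. So $(X,(a_j)_{j\in S})$ determines $w$, $(x_i)_{i\in J}$ and $(\alpha_j)_{j\in S}$. We obtain a semialgebraic map

$$\Theta:\ X\mapsto(x_i)_{i\in J}\qquad\text{or}\qquad\Theta:\ (X,(a_j)_{j\in S})\mapsto((x_i)_{i\in J},(\alpha_j)_{j\in S})$$

between spaces of equal dimension. Almost every fiber is finite, which proves item 1. For the other items, it suffices to show that the offending $X$ lie in a semialgebraic null set.

A one-sided tie $(i,j)$ gives $i\in J\setminus F_j$, $V_j(X)\ne0$ and $\langle V_j(X),X_i\rangle=0$. In particular $P_{F_j}\ne0$, and one of the gates defining $V_j$ is positive. Fix the vectors indexed by $F_j$. Then $\langle V_j(X),X_i\rangle$ is a polynomial in the remaining vectors. It is positive when they all equal the same nonzero vector in the range of $P_{F_j}$. Its zero set is therefore null, and Fubini's theorem proves item 2.

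For item 3, let $v$ be a nonzero critical point in the span, and put $F=\{i\in J:\langle v,x_i\rangle=0\}$. Then $F\ne J$ and $P_F\ne0$. Criticality gives $P_F\sum_{i\in J\setminus F}\vartheta_iX_i=0$ with $\vartheta_i\in\{\nu,1\}$. Since $\nu>0$, this is a nontrivial linear condition on the vectors outside $F$. There are finitely many choices of $F$ and $\vartheta$, and Fubini's theorem concludes. ∎

**Proof of Proposition 9.** By Theorem 6 and Lemma 12, it suffices to exclude one-sided ties, for almost every dataset, among the triples whose distinct neuron directions are independent. We may suppose that Assumption 2 holds. We use the notation of the previous proof, and view $X$ as a matrix with columns $X_i$.

By (4), two surviving neurons with the same direction have output weights of the same sign. By Assumption 2, they also have the same gates on $J$. Keep one representative of each direction, numbered $1,\dots,r$, and let $\theta_\ell\in\mathbb R^J$ be its vector of gates. Then $V_\ell=X\theta_\ell$ and $\|V_\ell\|=1$. The $V_\ell$ are independent, hence so are the $\theta_\ell$. Choose $f_\ell\in\mathbb R^J$ with $\langle f_\ell,\theta_{\ell'}\rangle=\mathbf 1\{\ell=\ell'\}$.

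Suppose that $(i,j)$ is a one-sided tie, with $j\le r$. The vector $\tilde X=P_{F_j}X_i$ is orthogonal to $V_j$, and it is nonzero by Assumption 2. Write $\tilde X=Xe$, where $e$ is supported on $F_j\cup\{i\}$ and $e_i=1$. The functions $V_\ell$ are smooth near $X$. The variations of the least-squares coefficients drop out by orthogonality, so that

$$\mathrm d\,\tfrac12\|V_\ell\|^2=\langle V_\ell,(\mathrm dX)\theta_\ell\rangle,\qquad\mathrm d\langle V_j,X_i\rangle=\langle\tilde X,(\mathrm dX)\theta_j\rangle+\langle V_j,(\mathrm dX)e\rangle.$$

The choices $\mathrm dX=V_\ell f_\ell^\top$ show that the first $r$ differentials are independent. The choice $\mathrm dX=\tilde Xf_j^\top$ annihilates them all and gives $\|\tilde X\|^2>0$ in the last one. Thus $X$ lies in a semialgebraic manifold of codimension $r+1$.

By (9), the inputs $(x_i)_{i\in J}$ are a semialgebraic function of $X$ and of $r$ numbers, namely the sums of $a_j^2$ over each group of neurons. They therefore lie in a set of dimension at most $d|J|-1$. A finite union over types, groupings and ties concludes the proof. ∎

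## C Proofs of Theorems 6 and 7 and Corollary 8

**Proof of Theorem 6.** Let $u^*$ and $\varepsilon_0,\bar\beta,C$ be as in Proposition 5, and put $T=\varepsilon_0/(4C)$. Increase $\bar\beta$ so that $\delta_k\le T$ wherever the proposition applies.

Suppose that $\|u_k-u^*\|<\varepsilon_0/2$ and $\beta_k\ge\bar\beta$. Run successive windows from time $k$, until the values of $\delta$ at their starting times add up to at least $T$. This sum is then at most $2T$. So $u$ stays within $\varepsilon_0$ of $u^*$, and the proposition applies to each window. Since $\log\beta$ increases by at most $2CT$, the values of $\delta$ are bounded below, and the number of windows is bounded given $\mathcal F_k$.

By optional stopping, the total increase of $\mu$ has conditional mean at least $T$. It is also at most $2CT$. Hence it is at least $T/2$ with conditional probability at least $1/(4C)$.

Let $A_{k'}=\{\sup_{t,t'\ge k'}|\mu_t-\mu_{t'}|\ge T/2\}$. We have shown that $\mathbb P(A_{k'}\mid\mathcal F_k)\ge1/(4C)$ at every time $k\ge k'$ of the above kind. By Lévy's zero–one law, if there are infinitely many such times, then almost surely all the events $A_{k'}$ occur, and $(\mu_k)$ does not converge.

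On $\mathcal E$, however, $(\mu_k)$ converges and $\beta_k\to\infty$, by Theorem 3. So almost surely on $\mathcal E$, the open ball of radius $\varepsilon_0/2$ around $u^*$ contains no limit point. Countably many such balls cover all the points to which Proposition 5 applies. Since limit points on $\mathcal E$ have positive margin, the theorem follows. ∎

The converse statement and the corollary rely on the following barrier estimate.

**Lemma 14.** *Let Assumptions 1–2 hold. Let $0<m_1<m_2$, and suppose that no KKT direction has its margin in $[m_1,m_2]$. Then*

$$\mathbb P\big(\mathsf m(u_k)\ge m_1\text{ for all }k\big)\to1\quad\text{as }\|w_0\|\to\infty,$$

*uniformly over initial points with $\mathsf m(u_0)>m_2$. On this event, $\sup_k\|u_{k+1}-u_k\|\to0$ uniformly.*

*Proof.* By compactness, Proposition 5 holds with uniform constants on $\mathcal K=\{u\in\mathbb S:m_1\le\mathsf m(u)\le m_2\}$.

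Let $\tau$ be the first time at which $\mathsf m(u_k)<m_1$. For $k<\tau$ and $\beta_0\ge1$, Euler's identity gives $\beta_{k+1}-\beta_k\ge ce^{-C\beta_k}$. Hence $e^{C\beta_k}$ increases by at least a constant at each step. Since $\delta_k\le\gamma e^{-m_1\beta_k}$, we obtain

$$\delta_k\le\bar\delta_k:=C'(e^{C\beta_0}+k)^{-c'},\qquad k<\tau.$$

Together with (7), this proves the last assertion.

Let $\eta=(m_2-m_1)/2$ and take $\beta_0$ large. If $\tau<\infty$, let $k-1$ be the last time before $\tau$ with margin above $m_2$. From time $k$ to time $\tau-1$, the direction stays in $\mathcal K$. Along successive windows started at $k$, the value of $\mu$ must therefore fall by at least $\eta$ before time $\tau$.

Now fix $k$. Run windows from $k$ as long as they start in $\mathcal K$ and before $\tau$. A window starting at time $t$ changes $\mu$ by at most $C\delta_t$, with mean at least $\delta_t$, and $\delta_t\le\bar\delta_k$. Thus $\exp(-\varsigma\mu/\bar\delta_k)$ is a supermartingale along the windows, for a small constant $\varsigma>0$. By the maximal inequality, a fall of size $\eta$ has probability at most $e^{-\varsigma\eta/\bar\delta_k}$. Therefore

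$$\mathbb P(\tau<\infty)\le\sum_ke^{-\varsigma\eta/\bar\delta_k},$$

which tends to zero as $\beta_0\to\infty$. ∎

**Proof of Theorem 7.** Discard the null set on which Assumption 2 fails, and the exceptional sets of Lemma 13 for the network and all its subnetworks. Every local maximizer with positive margin, of the network or of a subnetwork, is then strict. Otherwise, nearby points of equal margin would provide infinitely many local maximizers, hence infinitely many KKT directions.

*Items 1 and 2.* On $\mathcal E$ we have $\delta_k\to0$, so $\|u_{k+1}-u_k\|\to0$. The limit points belong to a finite set, so $(u_k)$ converges. By Theorem 6, the limit is the direction of a stable triple. By item 2 of Lemma 13, this triple has no repelling tie. Lemma 12 proves item 1.

In the setting of item 2, let $j$ be a vanishing neuron. By (4), the origin is critical for $\psi_j$. By item 3 of Lemma 13, it is the only critical point in the relevant span. Since (U2) fails, $\psi_j\le0$. The last part of Lemma 12 applies.

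*Item 3.* Choose $\varrho>0$ such that $u^*$ is the only KKT direction, and the only maximizer of $\mathsf m$, within distance $2\varrho$ of $u^*$ on $\mathbb S$. Choose $0<m_1<m_2<\mathsf m(u^*)$ as in Lemma 14, with $\mathsf m<m_1$ on the shell $\varrho\le\|u-u^*\|\le2\varrho$.

Start with $\|u_0-u^*\|<\varrho$, $\mathsf m(u_0)>m_2$ and $\|w_0\|$ large. With probability at least $1-\epsilon$, the margin stays at least $m_1$ and all steps of $(u_k)$ are shorter than $\varrho$. Then $\mathcal E$ holds and $(u_k)$ cannot cross the shell. Theorem 3 gives $u_k\to u^*$.

Finally, in case (T), and in case (F) with $\nu=0$, a neuron whose weights are zero receives no update. SGD started in $\mathbb W_S$ is thus SGD on the subnetwork, to which the same argument applies. ∎

**Proof of Corollary 8.** We discard the same null sets, and begin with a perceptron argument as in Brutzkus et al. (2018). Let $z$ satisfy $y_i\langle z,x_i\rangle\ge1$ for all $i$, and let $\bar w=(\operatorname{sign}(\alpha_j)z)_j$. Then $\langle\mathsf a_i(w),\bar w\rangle\ge\nu\sum_j|\alpha_j|$ for all $w$ and $i$. Put

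$$\omega_t=\frac\gamma{n_b}\sum_{i\in B_t}|l'(p_i(w_t))|\le\gamma,\qquad\Omega_k=\sum_{t<k}\omega_t.$$

Taking inner products with $\bar w$ gives $\|w_k\|\ge c\,\Omega_k-C$. Also, $\|w_{t+1}-w_t\|\le C\omega_t$.

For $k\ge3$ and all real $q$, we have $|l'(q)|\,q\le(|l'(q)|+1/k)\log k$. Expand $\|w_{t+1}\|^2$, use Euler's identity, and sum over $t<k$. This yields $\|w_k\|^2\le C(1+\Omega_k)\log k$. Hence $\Omega_k$ and $\|w_k\|$ are $O(\log k)$, with deterministic constants.

Consider disjoint blocks of length $\lceil\sqrt k\rceil$ filling $[k,2k)$ up to a remainder. By the Borel–Cantelli lemma, almost surely for large $k$, every sample is drawn in every block. In at least one block, the sum of the $\omega_t$ is $O(k^{-1/2}\log k)$. In that block the weights move by $o(1)$, and each sample satisfies $|l'(p_i)|=O(k^{-1/2}\log k)$ when it is drawn. At the first time $t$ of the block, we therefore have $\mathsf m(w_t)\ge\frac13\log k$.

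So there is a deterministic $c>0$ such that, almost surely, $\mathsf m(u_t)\ge c$ along a sequence of times with $\|w_t\|\to\infty$. Choose $[m_1,m_2]\subset(0,c)$ as in Lemma 14. By the Markov property, $\mathbb P(\mathcal E\mid\mathcal F_t)\to1$ along these times. Lévy's zero–one law gives $\mathbb P(\mathcal E)=1$.

Finally, no neuron vanishes at a KKT point, because (4) gives $\langle v_j,z\rangle=\alpha_j\sum_i\lambda_i\theta_{ij}y_i\langle x_i,z\rangle\ne0$. Item 1 of Theorem 7 concludes the proof. ∎

## D Proof of Proposition 10

Let $\nu=0$ and

$$\Phi(x;w)=\sum_{j=1}^na_j\,\sigma\Big(\sum_{r=1}^nW_{jr}\,\sigma(\langle v_r,x\rangle)\Big).$$

Take inputs with pairwise negative inner products, which is possible when $n\le d+1$. Take labels such that each sample shares its label with another one. For large $\rho$, initialize in the open set where

$$\big\|v_i-\rho x_i/\|x_i\|\big\|<1,\quad|W_{ii}-\rho|<1,\quad|y_ia_i-\rho|<1,\quad W_{jr}<0\ \text{ for }j\ne r.$$

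Sample $i$ then activates only neuron $i$ in each hidden layer. Its update increases $W_{ii}$ and $y_ia_i$, adds a positive multiple of $x_i$ to $v_i$, and changes nothing else. The activation pattern is therefore preserved forever.

Put $(t_1,t_2,t_3)=(\langle v_i,x_i\rangle/\|x_i\|,\ W_{ii},\ y_ia_i)$, so that $p_i=\|x_i\|t_1t_2t_3$. When sample $i$ is drawn, $t_1$ increases by $\eta t_2t_3$, where $\eta=\gamma\|x_i\||l'(p_i)|/n_b$. The updates of $t_2$ and $t_3$ are symmetric. The difference $t_1-t_2$ is thus multiplied by $1-\eta t_3$, and similarly for the other pairs. For large $\rho$, induction shows that these factors lie in $[0,1]$ and that the differences stay at most $2$ in absolute value.

Each draw therefore increases $p_i$ by an amount of order $p_i^{4/3}e^{-p_i}$, and $e^{p_i}$ by an amount of order $p_i^{4/3}$. By the law of large numbers, $p_i(w_k)\sim\log k$ almost surely. It follows that $w_k/(\log k)^{1/3}$ converges to a point $w^*$ at which all $p_i$ equal one, $W$ is diagonal, and no neuron vanishes.

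At $w^*$, set $W_{jr}=\epsilon$ for all $j\ne r$ with $y_j=y_r$. Every $p_i$ increases by at least $c\epsilon$, while the squared norm increases by $O(\epsilon^2)$. The normalized margin is strictly larger for all small $\epsilon>0$. ∎

Positive per-neuron gains only change the constant factor in $p_i$, so the example persists for them.

## E Weight decay and vanishing step-sizes

The escape mechanism also applies at finite critical points. Let $l$ be the logistic loss, let $\kappa>0$, and consider

$$F(w)=\frac1n\sum_il(p_i(w))+\frac\kappa2\|w\|^2,$$

$$w_{k+1}=w_k-\gamma_k\Big(\kappa w_k+\frac1{n_b}\sum_{i\in B_k}l'(p_i(w_k))\,\mathsf a_i(w_k)\Big),$$

where $\gamma_k=\gamma(k+1)^{-s}$ and $s\in(1/2,1]$.

The map $D(w)=\kappa w+\frac1n\sum_il'(p_i(w))\,\partial p_i(w)$ is a convex-valued definable conservative field of $F$. The step-sizes are square-summable but not summable, and the noise is a martingale difference that is bounded on bounded sets. We may therefore use the following known fact. Almost surely on the event that $(w_k)$ is bounded, $F(w_k)$ converges and every limit point satisfies $0\in D(w)$. This is Theorem 3.2 of Davis et al. (2020), combined with the chain rule and the Sard theorem of Bolte and Pauwels (2021).

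**Theorem 15.** *Let Assumption 1 hold, and fix $\kappa$ and the labels. Take the inputs in case (F), or the inputs and gains in case (T), outside a null set. For every $w_0$, almost surely on the event that $(w_k)$ is bounded, $(w_k)$ converges to a strict local minimizer of $F$ on $\mathbb W_S$, where $S$ is the surviving set of the limit.*

*In case (F), the sequence is always bounded. If moreover $\nu>0$ and $n_b\le\max(1,\nu^2n)$, the limit is a strict local minimizer of $F$ on the whole space.*

*Proof.* In case (F), the loss gradients are uniformly bounded, so weight decay keeps $(w_k)$ bounded. In both cases, the condition $0\in D(w)$ is equation (4) with $\lambda_i=-l'(p_i(w))/(n\kappa)>0$. We apply Definition 4 to these triples.

*Genericity.* Equation (9) now determines $\lambda_ip_i=p_i/(n\kappa(1+e^{p_i}))$. The function $q\mapsto q/(1+e^q)$ is strictly monotone on each of two intervals that cover $\mathbb R$. Include in the type the choice of an interval for each $i$. Then $p_i$ and $\lambda_i$ are again determined, and the map $\Theta$ is definable with the exponential function. The proof of Lemma 13 applies unchanged. It gives finitely many critical points, together with items 2 and 3, for the network and its subnetworks. Since $w_{k+1}-w_k\to0$, almost surely a bounded trajectory converges.

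*Stable triples.* By convexity of $l$,

$$F(w)-F(w^*)\ge\kappa\big(\Lambda(w)-\Lambda(w^*)\big).$$

The statements of Lemma 12 about $\Lambda$ use only (4). As in the proof of Theorem 7, a stable triple therefore gives a local minimizer on the required space. It is strict because the critical points are finite in number.

*Unstable triples.* Let $(w^*,\lambda,\theta^*)$ be unstable, and put $\phi=-F'(w^*;\cdot)$. Replace (6) by

$$Z_{t+1}=Z_t+\kappa\Big(\sum_i\xi_{t,i}\,\lambda_i\,g_i(w^*,\theta_t)-w^*\Big).$$

Since $w^*$ is orthogonal to the subspace $H$ of Section 6, the projection on $H$ still has the form (5). The claim of that section therefore holds for some $N$.

Start this walk from $Z_0=(w_k-w^*)/\gamma_k$, with the batches and gates of SGD. As $w_k\to w^*$ and $k\to\infty$, we have $Z_t=(w_{k+t}-w^*)/\gamma_k+o(1)$ for $t\le N$. The function $F(w)-F'(w^*;w-w^*)$ has Lipschitz constant $o(1)$ near $w^*$. Hence

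$$\mathbb E[F(w_k)-F(w_{k+N})\mid\mathcal F_k]\ge\gamma_k$$

whenever $w_k$ is close to $w^*$ and $k$ is large. The proof of Theorem 6 now applies with $(-F(w_k),\gamma_k)$ in place of $(\mu_k,\delta_k)$. The number of windows is finite because $\sum_k\gamma_k=\infty$. Since $F(w_k)$ converges, $w^*$ is almost surely not the limit. ∎
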